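# Adaptive estimation of conditional quantiles with a single top-down regression tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantile regression tree with polynomial leaves is grown from the root by tests on residual signs. Each node is halved along the longest side that the tests show cannot be left undivided. The dimension is fixed, the quantile function is bounded, the design density is bounded above and below, and the conditional density is bounded above and locally bounded below. When a threshold constant is large enough, the tree satisfies an oracle inequality at all points simultaneously. The oracle chooses a separate bandwidth for each covariate, and its bias is a maximal average of approximation errors over cubes enclosing the windows. No condition on the resulting partition or on impurity decrease is needed, and neither density has to be smooth. The tree attains the minimax uniform rate on anisotropic Hölder classes of unknown smoothness, up to the order of its leaves, and adapts to smoothness that varies with location. Stopped at a stage determined by the mean smoothness, it also estimates unmixed partial derivatives at the minimax rate. In the same model, no estimate of a derivative can adapt to all of these classes.

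*Keywords:* anisotropic smoothness; derivative estimate; oracle inequality; piecewise polynomial estimates; recursive partitioning; residual signs; spatial adaptation

## 1. Introduction

Let $g(x)$ be the conditional $\alpha$th quantile of a response $Y$ given a $d$-dimensional covariate $X=x$. The function $g$ may change quickly with one covariate and slowly with another, and these roles may differ between regions. A covariate may also affect the spread of $Y$ without affecting $g$. A good estimate must therefore choose both the size and the shape of its smoothing window locally.

Chaudhuri and Loh (2002) proposed to leave this choice to a tree. Building on Chaudhuri *et al.* (1994) and the GUIDE algorithm of Loh (2002), they selected splits from residual signs and fitted a polynomial quantile regression in each leaf. They likened the result to a rectangular kernel estimate with variable bandwidth. Their theorem gives uniform consistency of the estimate and its derivatives, provided that the partition satisfies three conditions. It leaves open whether an algorithm produces such a partition, and whether one partition can supply the right window at every point.

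Later work answers parts of this question.

- Globally optimized trees have oracle inequalities in integrated loss – see Donoho (1997), Akakpo (2012), Chatterjee and Goswami (2021) and Xu, Ghosh and Tan (2026).
- Uniform rates are known when the cells are constrained to have regular shapes (Cattaneo *et al.* 2024; Bettinger *et al.* 2025). This constraint excludes the elongated cells that anisotropy requires.
- Closest to our aim, Xu, Cai and Tan (2026) obtain pointwise anisotropic rates for CART, also in high dimension. They assume smoothness at most one, sub-Gaussian responses, the sufficient impurity decrease condition of Chi *et al.* (2022), and further structural conditions.

For linear kernel estimates, local anisotropic bandwidth selection was developed by Kerkyacharian *et al.* (2001), Goldenshluger and Lepski (2014) and Lepski (2015). The anisotropic results known to us for robust losses concern local constant fits (Chichignoud and Lederer 2014; Chichignoud and Loustau 2015).

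We construct a top-down tree with a pointwise anisotropic oracle inequality for every bounded $g$, under bounds on the design and conditional densities. To our knowledge, it is the first tree shown to adapt in uniform norm to anisotropic smoothness, up to any prescribed order, without structural assumptions on $g$.

Two observations drive the proof. First, piecewise polynomials on two different grids can be compared through residual signs even when the intersections of their cells contain no data. Second, if long sides are tested before short ones, no window that meets the current tolerance is ever cut.

Several ingredients have precedents. Multiscale residual checks appear in Davies and Kovac (2001) and Dümbgen and Johns (2004), and score-based splitting in Zeileis *et al.* (2008). Asking whether a variable can be dispensed with resembles the influence criterion of Blanc *et al.* (2020). The use of a maximal function of the bias comes from the kernel literature above.

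Our algorithm is not GUIDE or CART. It splits at midpoints and looks ahead over regular grids, although it never revises a split. Its constants grow quickly with $d$, and our function classes do not include all of those in the papers cited.

Section 2 describes the tree and its performance. Section 3 shows that three restrictions in the results cannot simply be dropped. Appendices A and B contain the proofs, and Appendix C discusses computation.

## 2. Description and performance of the tree estimates

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$, $n\ge3$, be independent copies of $(X,Y)$, with $X\in[0,1)^d$. Fix $0<\alpha<1$ and an integer $m\ge0$. Let $\mathcal P$ be the space of polynomials of degree at most $m$ in each variable.

A *shape* is a vector $w$ of $d$ non-negative integers, and its *depth* is $[w]=w_1+\cdots+w_d$. A *box of shape $w$* is a product of half-open dyadic intervals of lengths $2^{-w_j}$. All boxes and cubes below are dyadic. Inequalities and minima between shapes are taken coordinatewise.

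For a box $R$, write $|R|$ for its volume, $\langle h\rangle_R$ for the Lebesgue mean of $h$ on $R$, and $\|h\|_R=\sup_R|h|$. Let $z_R$ be the increasing coordinatewise affine map of $R$ onto $[0,1)^d$. Put

$$\lambda=\frac{\log n}{n},\qquad \sigma_\ell=(2^\ell\lambda)^{1/2}.$$

With $\rho(y)=y(\alpha-1\{y<0\})$, the fit in $R$ is any

$$\hat p_R\in\arg\min_{p\in\mathcal P}\sum_{X_i\in R}\rho\{Y_i-p(X_i)\}.$$

Let $\hat f_w$ equal $\hat p_R$ on each box $R$ of shape $w$. The imbalance of its residual signs on a box $R$ of any shape is

$$S(w,R)=\max_{u\in\{0,\ldots,m\}^d}\left|\frac1{n|R|}\sum_{X_i\in R}z_R(X_i)^u\big(1\{Y_i\le\hat f_w(X_i)\}-\alpha\big)\right|.$$

It is essential that $R$ may run across many cells of the grid $w$.

The algorithm has a threshold $A\ge1$ and an initial level $i_0\ge0$. Let $\ell_n$ be the largest integer with $A\sigma_{\ell_n}\le1$, and assume $di_0\le\ell_n$. Start from the *initial cubes* of side $2^{-i_0}$; when $i_0=0$, this is just the root. Then run rounds $\ell=\ell_n,\ell_n-1,\ldots,0$. In round $\ell$, treat each current leaf $Q$ of depth less than $\ell$, including newly created leaves, as follows.

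1. Let $t$ be the shape of $Q$. List the coordinates as $j_1,\ldots,j_d$ from the longest side of $Q$ to the shortest, breaking ties by index.
2. For $1\le k\le d$, say that *test $k$ passes* if there is a shape $w\ge t$ with $[w]\le\ell$ and $w_j=t_j$ for $j\in\{j_1,\ldots,j_k\}$, such that
$$S(w,R)\le A^k\sigma_\ell\quad\text{for every box }R\subseteq Q\text{ of depth }\ell.$$
3. If all $d$ tests pass, keep $Q$ until the next round. Otherwise halve $Q$ along $j_k$, where $k$ is the first test that fails.

Thus test $k$ asks whether the residual signs can be balanced without cutting the $k$ longest sides. Let $\hat g_\ell$ equal $\hat p_Q$ on each leaf $Q$ at the end of round $\ell$. The final estimate is $\hat g=\hat g_0$. There is no pruning or sample splitting.

Our conditions involve a constant $K\ge1$ and a positive non-increasing function $\kappa$ on $[0,\infty)$.

**Condition 1.** *$X$ has a density $\pi$ with $K^{-1}\le\pi\le K$ on $[0,1)^d$.*

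**Condition 2.** *The conditional distribution function $F(y|x)$ has a jointly measurable density lying between $\kappa(|y|)$ and $K$.*

**Condition 3.** *The conditional $\alpha$th quantile satisfies $|g|\le K$.*

The densities may be discontinuous in both arguments, and $Y$ need have no moments. Condition 2 is stronger than the corresponding condition of Chaudhuri and Loh, which bounds the density only near $g(x)$. We use it to control fits in boxes where $g$ is far from a polynomial.

We next define the oracle. Let $v$ be a shape with all $v_j\ge i_0$. The *window* $W_v(x)$ is the box of shape $v$ containing $x$, and $U_v(x)$ is the smallest cube containing that window. Set

$$b_v(x)=\max_{\substack{R\subseteq U_v(x)\\ R\text{ of shape }v}}\ \min_{p\in\mathcal P}\|g-p\|_R,\qquad b_v^*(x)=\sup_{D\ni x}\langle b_v\rangle_D,$$

where $D$ ranges over the boxes inside the initial cube of $x$. Note that $b_v\le b_v^*$.

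**Theorem 1.** *Assume Conditions 1–3. There are constants $A_0$ and $C$, depending only on $d,m,\alpha,K$ and $\kappa$, such that if $A\ge A_0$, the following statements hold together with probability at least $1-1/n$.*

*(i) For every $x$,*

$$|\hat g(x)-g(x)|\le CA^d\inf_{v:\,\min_jv_j\ge i_0}\left\{b_v^*(x)+\left(\frac{\log n}{n|W_v(x)|}\right)^{1/2}\right\}.\tag{1}$$

*(ii) Suppose that $\min_jv_j\ge i_0$, $[v]\le\ell\le\ell_n$ and $b_v^*(x)\le\sigma_\ell$. Then the leaf containing $x$ at the end of round $\ell$ contains $W_v(x)$, and*

$$\|\hat g_\ell-g\|_{W_v(x)}\le CA^d\sigma_\ell.$$

If $K$ and $\kappa$ are unknown, one may let $A\to\infty$ arbitrarily slowly, at the cost of the factor $A^d$.

In the corollaries, Conditions 1–3 hold, $A\ge A_0$ is fixed, $2^{i_0}\le2\log n$, and $n$ is sufficiently large. The conclusions hold on the event of Theorem 1. Constants may also depend on $A$ and on the parameters of the class and the loss.

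Let $\beta_j\in(0,m+1]\cup\{\infty\}$, and suppose that $\gamma=\sum_j1/\beta_j>0$. We write $g\in\mathcal H(\beta,H)$ if, on every line parallel to axis $j$, its derivative of order $\lceil\beta_j\rceil-1$ is Hölder with exponent $\beta_j-\lceil\beta_j\rceil+1$ and constant $H$. The value $\beta_j=\infty$ means that $g$ does not depend on $x_j$. When this value occurs, we require $i_0=0$.

**Corollary 1.** *Let $g\in\mathcal H(\beta,H)$ and $\varepsilon=\lambda^{1/(2+\gamma)}$. Then $\|\hat g-g\|_\infty\le C\varepsilon$. Moreover, there is a constant $C'$ such that, at the end of any round with $\sigma_\ell\ge C'\varepsilon$, no coordinate with $\beta_j=\infty$ has been split, and*

$$\|\partial_j^k\hat g_\ell-\partial_j^kg\|_\infty\le C\sigma_\ell^{1-k/\beta_j}\qquad\text{for all integers }0\le k<\beta_j<\infty.$$

Derivatives of $\hat g_\ell$ are taken within leaves. Stopping when $\sigma_\ell$ is of order $1/\log n$ makes these derivative estimates uniformly consistent on every such class. Stopping when $\sigma_\ell$ is about $C'\varepsilon$ gives the rate $\varepsilon^{1-k/\beta_j}$, without knowledge of the individual $\beta_j$.

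The rates $\varepsilon$ and $\varepsilon^{1-k/\beta_j}$ are minimax whenever the model includes uniform design with normal errors. Indeed, the class contains of the order of $\varepsilon^{-\gamma}$ disjoint bumps with height $c\varepsilon$ and widths $\varepsilon^{1/\beta_j}$. Their Kullback–Leibler divergences are $O(c^2\log n)$, so Fano's inequality applies for small $c$ (Tsybakov 2009, Chapter 2).

The next result allows the anisotropy to change with location. It requires no smoothness outside the region considered.

**Corollary 2.** *Take $\log n\le2^{i_0}\le2\log n$. Let $\beta_1(\cdot),\ldots,\beta_d(\cdot)$ be Lipschitz functions from a set $O$ into $[\beta_0,m+1]$, where $\beta_0>0$. Suppose that, on every segment in $O$ of length $h$ that is parallel to axis $j$ and contains $y$, the function $g$ is within $Hh^{\beta_j(y)}$ of a polynomial of degree at most $m$. Then, at every $x$ whose initial cube lies in $O$,*

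$$|\hat g(x)-g(x)|\le C\lambda^{1/\{2+\sum_j1/\beta_j(x)\}}.$$

The same tree handles irregularities at much finer scales. For $0<\delta\le1$, define the shape $v(\delta)$ by $v_j(\delta)=\lceil\beta_j^{-1}\log_2(1/\delta)\rceil$.

**Corollary 3.** *Let $1<r<\infty$, and suppose that $\|b_{v(\delta)}\|_{L_r}\le H\delta$ for all $0<\delta\le1$. Put $p_0=r(1+2/\gamma)$. Then*

$$\|\hat g-g\|_{L_p}\le C\begin{cases}\lambda^{1/(2+\gamma)},&1\le p<p_0,\\ \lambda^{(1-\gamma/r+\gamma/p)/(2+\gamma-2\gamma/r)},&p_0<p\le\infty\text{ and }r>\gamma.\end{cases}$$

*The hypothesis holds, with all $\beta_j=\beta$, for the continuous functions in a ball of the isotropic Besov space $B^\beta_{r,\infty}$ when $d/r<\beta<m+1$.*

For Besov balls, these are the familiar minimax exponents of the dense and sparse zones in Gaussian models – see Lepski (2015).

## 3. Examples: limits to adaptation

The oracle in (1) involves a maximal average and an enclosing cube, and the derivative bounds involve a stopping round. We examine these three features in turn, with $i_0=0$.

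**The maximal average.** Take $d=2$, uniform design and normal errors. Let $h$ and $s$ be powers of two of orders $n^{-7/8}$ and $n^{-1/4}$, and put

$$g_1(x)=1\{x_1<h\},\qquad g_0(x)=1\{x_1<h,\ x_2\ge s\}.$$

At the origin, $b_v=0$ for $g_1$ with the $h\times1$ window, and for $g_0$ with the $s\times s$ window. Both stochastic terms tend to zero at a polynomial rate. Yet $g_1(0)-g_0(0)=1$, and the two sample distributions are within $nhs\to0$ in total variation. Hence no estimate satisfies (1) with $b_v$ in place of $b_v^*$.

**The enclosing cube.** Take $d=3$ and $m=0$. We use the three-rod configuration familiar from Paterson and Yao (1992). Let $h$ and $s$ be powers of two of orders $n^{-3/7}$ and $n^{-2/7}$. Let $g$ be the indicator of the union of the rod $\{x_2<h,\ s\le x_3<s+h\}$ and its two cyclic images. Consider the points $(0,0,s)$, $(0,h,s)$ and $(0,0,s+h)$, together with their cyclic images.

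Suppose $b_v(x)$ were defined using $W_v(x)$ alone. For $1\times h\times h$ windows, it would vanish outside the slabs $\{x_3<h\}$ and $\{s\le x_2<s+h\}$. Its maximal average at the first three points would therefore be $O(h/s)$. By symmetry, the oracle would be $O(n^{-1/14}\sqrt{\log n})$ at all nine points.

Now let a function be constant on the leaves of a dyadic tree, with error below $1/2$ at these points. The leaf containing $(0,0,s)$ excludes its two neighbours, so its second and third sides have length at most $h$. The cyclic statements also hold.

Follow the nodes containing the origin. While all their sides are at least $2s$, they contain all nine points and must be split. At the first node having a side equal to $2s$, the corresponding rod has been cut to that length. Some leaf therefore has volume at most $2sh^2=o(1/n)$. Thus no dyadic tree whose leaves have volume at least $1/n$ can attain the modified oracle.

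**The stopping round.** Fine oscillation in one covariate, combined with an error distribution that varies with $x$, can imitate a smooth effect of another covariate. The imitation is small in height but can have a large slope.

**Theorem 2.** *Let $d=2$ and let $X$ be uniform. There are $K,\kappa$ and $c>0$, depending only on $\alpha$, such that every estimate $T_n$ satisfies*

$$\sup P\{|T_n-\partial_2g(0)|\ge cn^{-1/32}\}\ge\tfrac14.$$

*The supremum is over distributions satisfying Conditions 1–3 with*

$$g\in\mathcal H\big((\tfrac18,2),2\big)\cup\mathcal H\big((2,\tfrac87),2\big).$$

On these two classes separately, Corollary 1 with $m=1$ gives the faster rates $\lambda^{1/21}$ and $\lambda^{1/27}$. Adaptation between them costs only a constant for $g$, but a power of $n$ for its derivative.

## Appendix A. Proof of Theorem 1

In this appendix, $c$ and $C$ denote positive constants depending only on $d,m,\alpha,K$ and $\kappa$. In particular, they do not depend on $A$. By rescaling and finite dimensionality, the norms $\|q\|_R$, $\langle|q|\rangle_R$, $\langle q^2\rangle_R^{1/2}$ and the largest absolute coefficient of $q$ in the basis $z_R^u$ are equivalent on $\mathcal P$, uniformly in $R$.

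Let $V_w$ be the space of functions that belong to $\mathcal P$ on each box of shape $w$. Let $\Pi_w$ be the Lebesgue orthogonal projection onto $V_w$. It acts separately on these boxes and is uniformly bounded in $L_1$ and in supremum norm. Since it is a tensor product of projections onto nested univariate spaces,

$$\Pi_vV_w\subseteq V_{v\wedge w}.\tag{2}$$

For a measurable function $f$, define the population imbalance

$$\Psi(f,R)=\sup_{q\in\mathcal P,\ \|q\|_R\le1}\big|\big\langle q(x)\{F(f(x)|x)-\alpha\}\pi(x)\big\rangle_R\big|.$$

Then

$$\Psi(g,R)=0,\qquad|\Psi(f,R)-\Psi(f',R)|\le K^2\|f-f'\|_R.\tag{3}$$

If $R$ is partitioned into boxes $R_i$, then

$$\Psi(f,R)\le\max_i\Psi(f,R_i).\tag{4}$$

**Proposition 1.** *For each box $R$ there is $p_R\in\mathcal P$ with $\Psi(p_R,R)=0$ and $\|p_R\|_R\le C$. If $p\in\mathcal P$ and $\|p\|_R\le B$, then*

$$\|p-p_R\|_R\le C_B\Psi(p,R),\tag{5}$$

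*where $C_B$ may also depend on $B$.*

**Proof.** The function $p\mapsto E[1_R(X)\{\rho(Y-p(X))-\rho(Y)\}]$ is finite and convex. Its derivative in direction $q$ is $|R|\langle q\{F(p|\cdot)-\alpha\}\pi\rangle_R$. Conditions 2 and 3 give

$$y\{F(y|x)-\alpha\}\ge c|y|-C\quad\text{for all }x,y.$$

The derivative in direction $p$ is therefore positive once $\|p\|_R$ exceeds a constant. Hence a bounded minimizer $p_R$ exists, and $\Psi(p_R,R)=0$.

For $q=p-p_R$, the lower bounds on the densities give

$$\|q\|_R\Psi(p,R)\ge\langle q\{F(p|\cdot)-F(p_R|\cdot)\}\pi\rangle_R\ge c_B\langle q^2\rangle_R.$$

Norm equivalence proves (5). □

Every use of (5) below has $B\le C$. Let $f_w$ be the non-random function equal to $p_R$ on each box $R$ of shape $w$.

**Proposition 2.** *If $A$ is large enough, then with probability at least $1-1/n$ the following inequalities hold for all $\ell\le\ell_n$, all boxes $R$ of depth $\ell$ and all $w$ with $[w]\le\ell$:*

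$$\|\hat p_R-p_R\|_R\le C\sigma_\ell,\tag{6}$$

$$S(w,R)\le\Psi(f_w,R)+C\sigma_\ell,\qquad\Psi(f_w,R)\le C\{S(w,R)+\sigma_\ell\}.\tag{7}$$

**Proof.** Let $\psi$ be non-random, with $|\psi(x,y)|\le1_R(x)$. Since $\sigma_\ell\le1$, Bernstein's inequality gives

$$P\left\{\left|\sum_i\psi(X_i,Y_i)-nE\psi\right|>C_0n|R|\sigma_\ell\right\}\le2n^{-C_0^2/(2K+2C_0)}.\tag{8}$$

We use only a bounded number of functions for each pair $(w,R)$, and there are at most $n^C$ pairs. Choose $C_0$ so that all the resulting bounds hold with probability at least $1-1/n$.

Put $e_i=Y_i-p_R(X_i)$. Apply (8) to the mean-zero functions $1_Rz_R^u(1\{y<p_R(x)\}-\alpha)$. This gives

$$\left|\sum_{X_i\in R}q(X_i)(1\{e_i<0\}-\alpha)\right|\le Cn|R|\sigma_\ell\quad\text{whenever }q\in\mathcal P,\ \|q\|_R=1.\tag{9}$$

Divide $R$ into a fixed number of congruent boxes, fine enough that each such $q$ is either at least $1/2$ throughout one of them or at most $-1/2$ throughout one of them. This is possible because the rescaled polynomials have bounded gradients.

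Let $\tau=T\sigma_\ell$, where the constant $T$ is chosen below, and require $A\ge T$. Then $\tau\le1$. By (8), each small box contains at least $(cT-C)n|R|\sigma_\ell$ observations with $0<e_i<\tau/2$. The same lower bound holds for $-\tau/2<e_i<0$. Here $c$ and $C$ do not depend on $T$.

Suppose that $D=\|\hat p_R-p_R\|_R>\tau$, and put $q=(\hat p_R-p_R)/D$. The convex function $s\mapsto\sum_{X_i\in R}\rho\{e_i-sq(X_i)\}$ is minimized at $D$, so its right derivative at $\tau$ is non-positive. That derivative equals

$$\sum_{X_i\in R}q(X_i)(\chi_i-\alpha),$$

where $\chi_i=1$ if $e_i<\tau q(X_i)$, $\chi_i=0$ if $e_i>\tau q(X_i)$, and $\chi_i\in[0,1]$ at ties.

Every term $q(X_i)(\chi_i-1\{e_i<0\})$ is non-negative. By the preceding count, at least $(cT-C)n|R|\sigma_\ell$ of these terms are at least $1/2$. In view of (9), the derivative is positive when $T$ is large enough. This contradiction proves (6).

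It follows that $f_w-T\sigma_\ell\le\hat f_w\le f_w+T\sigma_\ell$. The weights $z_R^u$ are non-negative, so each sum in $S(w,R)$ lies between the corresponding sums for these two non-random functions. Applying (8) to them, and then (3) and norm equivalence, proves (7). □

The next proposition compares two grids. Its constants do not depend on how small the intersections of their cells are.

**Proposition 3.** *Let $E$ be a box of shape $v\wedge w$, and let $\omega$ be measurable with $c\le\omega\le C$ on $E$. Define*

$$N(h)=\max_R\ \sup_{q\in\mathcal P,\ \|q\|_R\le1}|\langle\omega hq\rangle_R|,$$

*where $R$ ranges over the boxes in $E$ of shape $v$ or $w$.*

*(i) If $e\in V_v+V_w$, then $\|e\|_E\le CN(e)$.*

*(ii) If $f\in V_w$, $\phi\in V_v$ and $\xi$ is bounded and measurable, then every box $R\subseteq E$ of shape $w$ satisfies*

$$\|f-\Pi_vf\|_R\le C\{N(f-\phi-\xi)+\langle|\xi|\rangle_E+\langle|\xi|\rangle_R\}.$$

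**Proof.** A box $R\subseteq E$ of shape $v$ is narrower than $E$ only in the coordinates with $v_j>w_j$. When the other coordinates are fixed, a function $h\in V_w$ is a single polynomial in these coordinates throughout $E$. Apply norm equivalence to that polynomial and integrate over the other coordinates. This gives

$$\langle|h|\rangle_R\le C\langle|h|\rangle_E.\tag{10}$$

The same holds with $v$ and $w$ interchanged.

For (i), write $e_1=\Pi_ve$ and $e_2=e-e_1$. Then $e_1\in V_v$, and $e_2\in V_w$ by (2). Both have $L_2(E)$ norm at most that of $e$. Summing over the cells of each grid and using the Cauchy–Schwarz inequality,

$$c\langle e^2\rangle_E\le\langle\omega ee_1\rangle_E+\langle\omega ee_2\rangle_E\le CN(e)\langle e^2\rangle_E^{1/2}.$$

Consequently $\langle|e_1|\rangle_E+\langle|e_2|\rangle_E\le CN(e)$. On a box $R$ of shape $v$,

$$c\|e_1\|_R^2\le\langle\omega e_1(e-e_2)\rangle_R\le C\|e_1\|_R\{N(e)+\langle|e_2|\rangle_R\}.$$

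By (10), $\|e_1\|_E\le CN(e)$. The same argument on boxes of shape $w$ bounds $e_2$, which proves (i).

For (ii), let $P$ be the orthogonal projection onto $V_v+V_w$ in $L_2(E,\omega\,dx)$. The test functions defining $N$ lie in this space, so $N(Ph)=N(h)$. By (i),

$$\|Ph\|_E\le CN(h)\le C\|h\|_E.$$

Since $P$ is self-adjoint and $\omega$ is bounded above and below, duality gives $\langle|Ph|\rangle_E\le C\langle|h|\rangle_E$.

Put $e=f-\phi$ and $\eta=N(e-\xi)$. From $e=P(e-\xi)+P\xi$ we obtain

$$\langle|e|\rangle_E\le C(\eta+\langle|\xi|\rangle_E).$$

The same bound holds for $\langle|e_1|\rangle_E$, where $e_1=\Pi_ve$. By (10), it also holds for $\langle|e_1|\rangle_R$ when $R$ has shape $w$. Finally, $e_2=e-e_1=f-\Pi_vf$ is a polynomial on $R$, and

$$c\|e_2\|_R^2\le\big\langle\omega e_2\{(e-\xi)+\xi-e_1\}\big\rangle_R\le C\|e_2\|_R\{\eta+\langle|\xi|\rangle_R+\langle|e_1|\rangle_R\}.$$

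This proves (ii). □

From now on we work on the event of Proposition 2.

**Proposition 4.** *Let $A$ be large enough, and suppose that $[v]\le\ell\le\ell_n$ and $b_v^*(x)\le\sigma_\ell$. If a node $Q\supseteq W_v(x)$ is split in round $\ell$, then one of its children contains $W_v(x)$.*

**Proof.** Let $t\le v$ be the shape of $Q$. It suffices to show that test $k$ passes whenever $t_{j_k}=v_{j_k}$ and tests $1,\ldots,k-1$ pass.

Choose $\phi\in V_v$ by best uniform approximation on each box, and put $\xi=g-\phi$. Then $|\xi|\le b_v\le K$, so $|\phi|\le2K$.

Let $J=\{j_1,\ldots,j_{k-1}\}$. The ordering of the sides gives

$$t_j\ge t_{j_k}=v_{j_k}\ge\min_iv_i\qquad\text{for }j\notin J.$$

The function $b_v$ is constant on cubes of side $2^{-\min_iv_i}$. On $Q$, it therefore depends only on the coordinates in $J$. Hence every box $D\subseteq Q$ that has the full sides of $Q$ in those coordinates satisfies

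$$\langle|\xi|\rangle_D\le\langle b_v\rangle_D=\langle b_v\rangle_Q\le b_v^*(x)\le\sigma_\ell.\tag{11}$$

We shall find a shape $w'\ge t$, with $[w']\le\ell$ and $w'_j=t_j$ for $j\in J\cup\{j_k\}$, and a function $f'\in V_{w'}$ bounded by $C$, such that

$$\Psi(f',R)\le CA^{k-1}\sigma_\ell\quad\text{for all boxes }R\subseteq Q\text{ of depth at most }\ell.\tag{12}$$

If $k=1$, then $b_v$ is constant on $Q$ and is at most $\sigma_\ell$ there. By (3), we may take $w'=v$ and $f'=\phi$.

If $k>1$, let $w$ be a shape for which test $k-1$ passes. By (7) and (4), the function $f_w$ satisfies the inequality in (12). Conditions 1–3 and the boundedness of $f_w$ allow us to write

$$\pi(y)\{F(f_w(y)|y)-\alpha\}=\omega(y)\{f_w(y)-g(y)\},\qquad c\le\omega\le C.$$

On each box $E\subseteq Q$ of shape $v\wedge w$, we thus have $N(f_w-\phi-\xi)\le CA^{k-1}\sigma_\ell$.

Boxes in $Q$ of shape $w$ or $v\wedge w$ have the full sides of $Q$ in the coordinates of $J$. Proposition 3(ii) and (11) therefore give

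$$\|f_w-\Pi_vf_w\|_Q\le CA^{k-1}\sigma_\ell.$$

Take $w'=v\wedge w$ and $f'=\Pi_vf_w$. Since $v_{j_k}=t_{j_k}$, this shape has the required properties. By (2), $f'\in V_{w'}$, and (3) gives (12).

In either case, apply (5) and (12) on each box of shape $w'$ in $Q$. This yields $\|f_{w'}-f'\|_Q\le CA^{k-1}\sigma_\ell$. By (3), (12) and (7),

$$S(w',R)\le C_1A^{k-1}\sigma_\ell$$

for every box $R\subseteq Q$ of depth $\ell$, where $C_1$ does not depend on $A$. Test $k$ passes if $A\ge C_1$. □

**Proof of Theorem 1.** Let $x,v$ and $\ell$ be as in (ii), and put $W=W_v(x)$. The initial cube of $x$ contains $W$. The hypotheses of Proposition 4 hold in round $\ell$ and in all earlier rounds. Hence the leaf $Q$ containing $x$ at the end of round $\ell$ contains $W$.

Either $Q$ has depth $\ell$, in which case $Q=W$, or it has passed test $d$. The only shape allowed in that test is the shape of $Q$ itself. In both cases, Proposition 1, (7) and (4) give $\Psi(p_Q,R)\le CA^d\sigma_\ell$ for every box $R\subseteq Q$ of depth at most $\ell$. By (5), all these boxes satisfy

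$$\|p_Q-p_R\|_R\le CA^d\sigma_\ell.\tag{13}$$

On $W$, the function $g$ is within $\sigma_\ell$ of a polynomial. Relations (3) and (5) imply $\|p_W-g\|_W\le C\sigma_\ell$. Combining this with (13) and (6) proves (ii).

Later rounds create only nodes of depth less than $\ell$. The final leaf $Q'$ containing $x$ is therefore a box in $Q$ of depth at most $\ell$. Apply (13) to both $Q'$ and $W$, and use (6), to obtain

$$|\hat g(x)-g(x)|\le CA^d\sigma_\ell.$$

Now take any $v$ in (1). Let $\ell$ be the smallest integer with $\ell\ge[v]$ and $\sigma_\ell\ge b_v^*(x)$. Then $\sigma_\ell\le\sqrt2\{b_v^*(x)+\sigma_{[v]}\}$. If $\ell\le\ell_n$, the last display proves the required bound. Otherwise $A\sigma_\ell>1$, and the bound holds because $g$ and all fits of depth at most $\ell_n$ are bounded by $C$. □

## Appendix B. Proofs of the corollaries and of Theorem 2

Let $P_j$ be the univariate Lebesgue projection onto polynomials of degree at most $m$ along side $j$ of a box $R$. The identity $I-P_1\cdots P_d=\sum_jP_1\cdots P_{j-1}(I-P_j)$ gives

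$$\min_{p\in\mathcal P}\|g-p\|_R\le C\sum_je_j(R).\tag{14}$$

Here $e_j(R)$ is the supremum of the best uniform approximation errors on the segments of $R$ parallel to axis $j$. We also use the bound $2^{[v(\delta)]}\le2^d\delta^{-\gamma}$.

**Proof of Corollary 1.** Taylor's theorem and (14) give $b_{v(\delta)}\le C_1\delta$ everywhere, for some $C_1\ge1$. For large $n$, all coordinates of $v(\varepsilon)$ are at least $i_0$. Using this shape in (1) proves the first assertion.

Suppose that $\sigma_\ell\ge C'\varepsilon$. Put $\delta=\sigma_\ell/C_1$, and let $v$ have coordinates $\max\{v_j(\delta),i_0\}$. If $C'$ is large enough, then $v\le v(\varepsilon)$, $[v]\le\ell$ and $b_v^*\le\sigma_\ell$. Theorem 1(ii) applies at every $x$. If $\beta_j=\infty$, then $v_j=0$, so coordinate $j$ has not been split.

Fix $j$ with $\beta_j<\infty$, and put $h=2^{-v_j}$. On the segment of $W_v(x)$ through $x$ in direction $j$, the Taylor polynomial of $g$ at $x$ is within $C\sigma_\ell$ of $\hat g_\ell$. Norm equivalence for univariate polynomials gives

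$$|\partial_j^k(\hat g_\ell-g)(x)|\le C\sigma_\ell h^{-k}\le C\max\{\sigma_\ell^{1-k/\beta_j},\ \sigma_\ell2^{ki_0}\}.\tag{15}$$

The first term dominates when $\sigma_\ell\le2^{-i_0\beta_j}$. □

**Restriction on Corollary 1.** The derivative bound in Corollary 1 is proved, and is to be read, under the additional requirement $\sigma_\ell\le2^{-i_0\beta_j}$. In other rounds, (15) replaces it. The requirement holds in every round if $i_0=0$. For any permitted $i_0$ and large $n$, it holds at the optimal stopping round, so the minimax assertions are unaffected. The consistency rule following Corollary 1 is for $i_0=0$. For general $i_0$, stop instead when $\sigma_\ell$ is of order $(\log n)^{-m-2}$.

**Proof of Corollary 2.** Define $\gamma$, $\varepsilon$ and $v=v(\varepsilon)$ from the exponents $\beta_j(x)$, and put $h_j=2^{-v_j}$. For large $n$, we have $v_j\ge i_0$ and $h_j\ge2^{-d}/n$.

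On the initial cube of $x$, $|\beta_j(y)-\beta_j(x)|\le C/\log n$. Thus $h_j^{\beta_j(y)}\le Ch_j^{\beta_j(x)}\le C\varepsilon$. By (14), $b_v^*(x)\le C\varepsilon$, and (1) completes the proof. □

**Proof of Corollary 3.** Doob's inequality, applied in each coordinate, gives $\|b_v^*\|_{L_r}\le\{r/(r-1)\}^d\|b_v\|_{L_r}$.

For $s\ge\varepsilon=\lambda^{1/(2+\gamma)}$, put $\delta=(\lambda/s^2)^{1/\gamma}\le\varepsilon$. The shape $v=v(\delta)$ is allowed in (1) for large $n$, and $\sigma_{[v]}\le Cs$. Markov's inequality gives

$$\big|\{x:|\hat g(x)-g(x)|>Cs\}\big|\le C(\delta/s)^r=C(\varepsilon/s)^{p_0}.$$

Integration proves the case $p<p_0$.

The function $b_v$ is constant on sets of volume at least $c\delta^\gamma$, so $\|b_v\|_\infty\le C\delta^{1-\gamma/r}$. If $r>\gamma$, balancing this bound against $s$ in (1) gives

$$\|\hat g-g\|_\infty\le Cs_\infty,\qquad s_\infty=\lambda^{(1-\gamma/r)/(2+\gamma-2\gamma/r)}.$$

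For $p>p_0$, integrating the tail bound up to $s_\infty$ gives $C\varepsilon^{p_0/p}s_\infty^{1-p_0/p}$, which is the stated rate.

For the last assertion, write $\Pi_i=\Pi_{(i,\ldots,i)}$. On a Besov ball with $\beta<m+1$, we have $\|g-\Pi_ig\|_{L_r}\le C2^{-i\beta}$ (DeVore and Popov 1988). Expand

$$g-\Pi_ig=\sum_{k\ge0}(\Pi_{i+k+1}-\Pi_{i+k})g.$$

On a cube of side $2^{-i}$, the supremum of the $k$th term is at most $C2^{kd/r}$ times its normalized $L_r$ norm on that cube. Therefore

$$\|b_{(i,\ldots,i)}\|_{L_r}\le C\sum_{k\ge0}2^{kd/r}2^{-(i+k)\beta}\le C2^{-i\beta}.\qquad\square$$

**Proof of Theorem 2.** We use a mixture argument of the kind found in Robins *et al.* (2009). Put $s=\min(\alpha,1-\alpha)/8$. Fix a distribution function $\Phi$ that equals $\alpha+sy$ on $[-4,4]$ and has exponential tails. Let $M=4n^2$ and $\eta=M^{-1/8}$.

Take independent symmetric signs $\xi_0,\ldots,\xi_M$. Let $g_\xi$ be the function of $x_1$ that interpolates linearly between the values $\eta\xi_i$ at the points $i/M$. Also put

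$$g^\circ(x)=\frac\eta8\sin(\eta^{-7/8}x_2).$$

Then $g_\xi\in\mathcal H((1/8,2),2)$ and $g^\circ\in\mathcal H((2,8/7),2)$. Their derivatives in $x_2$ at the origin differ by $\eta^{1/8}/8$, which is of order $n^{-1/32}$.

Let $\zeta(y)=\min\{|y|,\eta,(4-|y|)_+\}$. This function is 1-Lipschitz and vanishes at zero and outside $[-4,4]$. At each $x$, the variable $g_\xi(x)$ has mean zero and takes each of the values $\pm\eta$ with probability at least $1/4$. One of these values is at a distance between $\eta$ and $2\eta$ from $g^\circ(x)$. Hence $E_\xi\zeta\{g^\circ(x)-g_\xi(x)\}\ge\eta/4$. Define

$$\theta(x)=\frac{sg^\circ(x)}{E_\xi\zeta\{g^\circ(x)-g_\xi(x)\}},\qquad F_\xi(y|x)=\Phi\{y-g_\xi(x)\}-\theta(x)\zeta\{y-g_\xi(x)\}.$$

Since $|\theta|\le s/2$, each $F_\xi$ is a distribution function whose density lies between $1/2$ and $3/2$ times $\Phi'\{y-g_\xi(x)\}$. Its $\alpha$th quantile is $g_\xi(x)$. The average $F^\circ=E_\xi F_\xi$ satisfies

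$$F^\circ(g^\circ(x)|x)=\alpha+sg^\circ(x)-sg^\circ(x)=\alpha,$$

so its $\alpha$th quantile is $g^\circ(x)$. All these distributions satisfy Conditions 1–3, with $K$ and $\kappa$ depending only on $\alpha$.

With probability at least $1-3\binom n2/M\ge5/8$, no two observations have first coordinates in the same or adjacent intervals $[i/M,(i+1)/M)$. Given any such design, the values $g_\xi(X_i)$ depend on disjoint sets of signs. After mixing over $\xi$, the responses are then independent with distributions $F^\circ(\cdot|X_i)$.

The mixture of the sample distributions is thus within $3/8$ in total variation of the sample distribution under $F^\circ$. Any test between them has error probabilities summing to at least $5/8$. Apply this to the test that selects the derivative value nearer to $T_n$. Under $F^\circ$ or under some $F_\xi$, the error of $T_n$ is at least $\eta^{1/8}/16$ with probability at least $5/16$. □

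## Appendix C. Algorithmic and computational details

Each observation belongs to $O((\log n)^d)$ boxes of depth at most $\ell_n$. The quantile regressions can be computed once, and their sample sizes total $O(n(\log n)^d)$.

Given these fits, all the statistics $S(w,R)$ require $O(n(\log n)^{2d})$ operations. For a fixed round and node depth, the nodes are disjoint, so their tests consult each statistic a bounded number of times. Growing the tree therefore takes $O(n(\log n)^{2d+2})$ further operations. The procedure is intended for small $d$, and we have not tried to optimize its constants.
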